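# A Sharp 45° Threshold for Directional Hints in Zeroth-Order Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how many function evaluations are needed to find an $\epsilon$-stationary point when directional hints are free. A hint is a $k$-dimensional subspace within angle $\theta$ of the gradient. Let $N=L\Delta/\epsilon^2$, where $L$ is the smoothness constant and $\Delta$ is the initial gap. For line hints, the dimension-free complexity is $\Theta(\log N)$ at every angle below $\pi/4$, and $\Theta(N/\cos^2\theta)$ at every angle from $\pi/4$ onward. For each fixed $k\ge2$, it is $\Theta(N)$ at every fixed angle in $(0,\pi/2)$. The logarithmic bound improves the evaluation count of existing guided methods exponentially. The polynomial lower bounds hold for randomized algorithms with exact function values, even if the hint at every point of space is disclosed in advance.

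## 1 Introduction

Guided zeroth-order methods are designed for problems in which evaluating the objective is expensive and consulting a surrogate is cheap. Ryabchenko, Qian and Mou (2026) model the surrogate's advice as a linear subspace revealed at each iterate. For $k$-dimensional hints at angle $\theta$, their method CV-ZOD finds an $\epsilon$-stationary point in $\mathbb R^d$ with $\tilde O(k(1+d\sin^2\theta)N)$ evaluations, provided the objective is $O(\sqrt{L\Delta})$-Lipschitz. With perfect hints this is the rate of gradient descent, which may appear to be the limit of what guidance can offer.

CV-ZOD, however, evaluates the objective each time it receives a hint. An algorithm could instead follow many hints between evaluations, or study the surrogate extensively before making any. A lower bound on iterations does not rule out such strategies. We therefore ask:

> *If hints cost nothing, how many evaluations of the objective are still necessary?*

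The answer changes abruptly at $45^\circ$. Our contributions are the following.

1. **An exponential saving below $\pi/4$ (Section 3).** With line hints, a deterministic algorithm needs only $2\log_2N+O(1)$ evaluations in total. This is optimal up to a constant factor.
2. **A tight lower bound from $\pi/4$ onward (Section 4).** We construct a single line field that is accurate for a whole family of objectives. An algorithm that knows the field still needs $\Omega(N/\cos^2\theta)$ evaluations.
3. **No threshold for planes (Section 4).** The same construction gives $\Omega(N)$ for two-dimensional hints at any fixed positive angle. Thus a line at $44^\circ$ is exponentially more useful, in the worst case, than a plane at $1^\circ$.

| Hints | CV-ZOD | Projected descent | Optimal (this paper) |
|---|---|---|---|
| $k=1$, $\theta<\pi/4$ | $\tilde O((1+d\sin^2\theta)N)$ | $O(N)$ | $\Theta(\log N)$ |
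| $k=1$, $\theta\ge\pi/4$ | $\tilde O(dN)$ | $O(N/\cos^2\theta)$ | $\Theta(N/\cos^2\theta)$ |
| fixed $k\ge2$, fixed $\theta>0$ | $\tilde O(dN)$ | $O(N)$ | $\Theta(N)$ |

**Related work.** Descent along an estimated projection of the gradient is standard (Cheng et al., 2021; Cartis et al., 2022), and we claim no novelty for that column of the table. Ghosh et al. (2026) reuse a guidance vector over many steps, but still take directional derivatives at each step.

The closest lower bounds come from fixed dimension, because a low-dimensional objective admits a constant exact hint. The complexity is $\Theta(\log N)$ in dimension one (Chewi et al., 2023), and $\Theta(\sqrt N)$ for deterministic algorithms in dimension two (Hollender and Zampetakis, 2023). It is $\Theta(N)$ in dimension seven (Zhou et al., 2026), which covers $k\ge7$ at a fixed angle. Constant exact hints therefore cannot give our bounds for lines or planes. The high-dimensional bound of Carmon et al. (2020) does not apply either, since it gives no free access to approximate gradient directions.

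We borrow several techniques. Hidden descending paths go back to Vavasis (1993), and our argument that reveals an instance one piece at a time is in the style of Carmon et al. (2020). Guzmán and Nemirovski (2015) smooth hard instances by infimal convolution. Our algorithm combines a familiar orientation rule from numerical curve tracing with a bracketing search, as in Kiefer (1953) and Chewi et al. (2023). The main new ingredient is a branching junction whose competing gradients always lie within $45^\circ$ of one line.

## 2 Problem setting

The objective $f:\mathbb R^d\to\mathbb R$ has an $L$-Lipschitz gradient and satisfies $f(0)-\inf f\le\Delta$. A point is *$\epsilon$-stationary* if $\|\nabla f\|\le\epsilon$ there. A subspace $\mathcal S$ is *$\theta$-accurate* for a vector $g$ if $\|P_{\mathcal S}g\|\ge\cos\theta\,\|g\|$, where $0\le\theta<\pi/2$.

> **Optimization with free hints.** In each of finitely many iterations:
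> 1. The algorithm chooses $x_t$ and receives a $k$-dimensional subspace that is $\theta$-accurate for $\nabla f(x_t)$.
> 2. It evaluates $f$ exactly at any number of points, possibly none.
>
> It then outputs a point $\bar x$. Only evaluations are counted.

Let $\mathsf Q(k,\theta)$ be the least evaluation budget with which, in every dimension, some randomized algorithm outputs an $\epsilon$-stationary point with probability at least $1/2$. The guarantee must hold for every objective and every valid supply of hints.

**Hint generation model.** Our upper bounds allow adaptive, adversarial hints. Our lower bounds use a *public field*: one map $x\mapsto\mathcal S(x)$ that is accurate at every point for every objective in the hard family. The algorithm may know the entire map.

**Additional notation.** We write $N=L\Delta/\epsilon^2$ throughout. The length of a binary string $u$ is $|u|$, and $\mathbf e_j$ denotes a coordinate vector.

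## 3 Following hints without evaluating the objective

### 3.1 Line hints below the threshold

A line does not say which way is downhill. Below $\pi/4$, however, its orientation can be carried from one iterate to the next for as long as the gradient stays large. We first trace a path using hints alone, and then search along it.

**Algorithm 1.** Rescale so that $L=\epsilon=1$. Set $b=\lceil(\pi/4-\theta)^{-1}\rceil$, $\alpha=1/(4b)$ and $J=\lceil20N\rceil$.

1. Run two walks of $bJ$ steps from $0$, starting along the two unit vectors of the hint at $0$. In each walk, set $x_{t+1}=x_t+\alpha v_t$. Let $v_{t+1}$ be a unit vector in the new hint with $\langle v_{t+1},v_t\rangle\ge0$.
2. For $0\le j\le J$, let $p_j$ and $p_{-j}$ be the positions of the two walks after $bj$ steps.
3. Use bisection to find a local minimizer $j\in(-J,J)$ of $\varphi(j)=f(p_j)+|j|/20$. Output $p_j$.

**Theorem 3.1.** *For $k=1$, $\theta<\pi/4$ and $N\ge1$, Algorithm 1 outputs an $\epsilon$-stationary point. It uses $O(N/(\pi/4-\theta))$ hints and at most $2\lceil\log_2J\rceil+1$ evaluations.*

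The margin $\pi/4-\theta$ affects only the number of hints.

### 3.2 A baseline for arbitrary hints

**Lemma 3.2 (Projected descent).** *For all $k$ and $\theta$, we have $\mathsf Q(k,\theta)\le(k+1)(1+9N/\cos^2\theta)$.*

Both results are proved in Appendix A.

## 4 Main results: the threshold is sharp

**Theorem 4.1.** *There are absolute constants $c,N_0>0$ such that the following hold for $N\ge N_0$.*

1. *If $\theta<\pi/4$, then $c\log N\le\mathsf Q(1,\theta)\le c^{-1}\log N$.*
2. *If $\theta\ge\pi/4$, then $\mathsf Q(k,\theta)\ge cN/\cos^2\theta$ for every $k\ge1$.*
3. *If $k\ge2$ and $\theta>0$, then $\mathsf Q(k,\theta)\ge c_\theta N$ for all $N\ge N_\theta$, where $c_\theta,N_\theta>0$ depend only on $\theta$.*

*Parts 2 and 3 hold with a public field and $\sqrt{L\Delta}$-Lipschitz objectives that attain their minima. The dimension is $k+O((N/\cos^2\theta)^5)$ in part 2 and $k+O_\theta(N^5)$ in part 3.*

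Together with Lemma 3.2, this gives the last column of the table. The polynomial lower bounds rest on the following family.

**Proposition 4.2 (Hard family).** *For every $\eta\in(0,\pi/4]$ there is $C\ge1$ such that, for every integer $n\ge C$, there are coercive functions $F_\omega:\mathbb R^d\to\mathbb R$, indexed by $\omega\in\{0,1\}^n$, with $d\le Cn^5$ and the following properties.*

- *(i) The gradient of $F_\omega$ is $C$-Lipschitz and has norm at most $C\sqrt n$. Also $F_\omega(0)\le C$ and $F_\omega(0)-\min F_\omega\le Cn$.*
- *(ii) If $\|\nabla F_\omega(x)\|\le1/C$, then $F_\omega(x)\le1-n$ and $\|\nabla F_{\omega'}(x)\|\le C$ for all $\omega'$.*
- *(iii) At every $x$, one line is $\pi/4$-accurate and one plane is $\eta$-accurate for all the gradients $\nabla F_\omega(x)$.*
- *(iv) For uniform $\omega$, an algorithm making $q$ value-and-gradient queries outputs a point with $F_\omega\le-n/4$ with probability at most $C(q+1)/n$.*

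**Idea of the construction.** The objective has a valley shaped like a binary tree, which drains toward the leaf $\omega$. Along an edge there are only two possible gradients, and any two lines lie within $45^\circ$ of a bisector. The difficulty is at a vertex. There are three possible exits, and three lines can require $60^\circ$.

We add a coordinate that acts as a clock, so that the exits take turns. While the true exit is closed, the objective decreases as the clock advances. While it is open, the objective decreases through the exit, and the height lost along the clock is restored. At most one exit is open at a time, and near the vertex the other two candidates have equal gradients. Their values drift apart over a cycle. We cancel this drift on short stretches of the edges, where the gradients fit strictly inside a $45^\circ$ cone.

Appendix B proves the proposition, and Appendix C deduces Theorem 4.1.

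**Remark 4.3 (Gradient queries).** By property (iv), the $\Omega(N)$ bounds hold even if every evaluation also returns $\nabla f$. Complete knowledge of a $45^\circ$ line field therefore gives no worst-case improvement over gradient descent, beyond a constant factor.

## 5 Discussion and future work

With line hints below $45^\circ$, the guarantee of CV-ZOD can be improved exponentially. From $45^\circ$ onward, the factor $d$ can be replaced by $1/\cos^2\theta$ and the logarithms removed, but no further improvement is possible.

Several questions remain. We have not determined the joint dependence on $k$ and $\theta$, nor the complexity of exact hints ($\theta=0$) for $2\le k\le6$. Our public fields are not required to come from smooth surrogates. For lines this distinction matters, as Remark A.1 shows. Finally, Algorithm 1 requires a bound on the angle, whereas CV-ZOD does not. It would be useful to retain the logarithmic count while adapting to occasional poor hints.

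## Appendix A: Proofs for Section 3

Throughout this appendix, $L=\epsilon=1$ and $\Delta=N$.

### A.1 Proof of Theorem 3.1

**Step 1: Bisection.** The gap bound gives $\varphi(\pm J)\ge\varphi(0)$. Starting from $(-J,0,J)$, maintain a triple of indices whose middle value is smallest.

In each round, evaluate a rounded midpoint of each gap that has length greater than one. Keep the lowest interior point and its two neighbours among the points considered. The largest gap is halved, up to rounding up. After $\lceil\log_2J\rceil$ rounds we have $\varphi(j)\le\varphi(j\pm1)$, and hence
$$f(p_{j\pm1})\ge f(p_j)-1/20.\tag{1}$$
The endpoints $\pm J$ never need to be evaluated.

**Step 2: Stationarity.** Suppose $\|\nabla f(p_j)\|>1$, and put $\eta=\pi/4-\theta$. The two blocks of $b$ steps adjacent to $p_j$ lie within distance $1/4$ of it, so their gradients have norm greater than $3/4$. Consecutive gradients differ by at most $\alpha\le\eta/4$, and so form an angle less than $2\eta$.

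Let $\sigma_t\in\{\pm1\}$ be the sign for which $\sigma_tv_t$ is within angle $\theta$ of $\nabla f(x_t)$. The angle between $\sigma_tv_t$ and $\sigma_{t+1}v_{t+1}$ is less than $2\theta+2\eta=\pi/2$. Since $\langle v_t,v_{t+1}\rangle\ge0$, we get $\sigma_t=\sigma_{t+1}$. By smoothness,
$$\sigma_t\big(f(x_{t+1})-f(x_t)\big)\ge\alpha\Big(\frac{3}{4\sqrt2}-\frac\alpha2\Big)\ge0.4\,\alpha .$$

If $j\ne0$, both blocks therefore change $f$ by at least $1/10$, in the same direction. If $j=0$, one of the two walks decreases $f$ by at least $1/10$ in its first block. Either conclusion contradicts (1). ∎

**Remark A.1 (One continuous surrogate).** Suppose the hints are spanned by a known continuous unit vector field $v$ that is $\theta$-accurate everywhere, for any $\theta<\pi/2$. Then $\langle v,\nabla f\rangle$ has constant sign on each ball free of critical points. Walk along $\pm v$ with $b=\lceil1/\cos\theta\rceil$, $J=\lceil20N/\cos\theta\rceil$ and $\varphi(j)=f(p_j)+|j|\cos\theta/20$. The same proof gives $O(\log(N/\cos\theta))$ evaluations.

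### A.2 Proof of Lemma 3.2

Take forward differences of length $\cos\theta/(2\sqrt k)$ along an orthonormal basis of the hint. These $k+1$ evaluations give $m\in\mathcal S$ with $\|m-P_{\mathcal S}\nabla f(x)\|\le\frac14\cos\theta$.

If $\|m\|\le\frac34\cos\theta$, then $\|\nabla f(x)\|\le1$ and we stop. Otherwise $\langle\nabla f(x),m\rangle\ge\frac23\|m\|^2$. Moving to $x-m/2$ then decreases $f$ by at least $\frac5{24}\|m\|^2\ge\frac19\cos^2\theta$. ∎

## Appendix B: Proof of Proposition 4.2

### B.1 The junction

A vertex has three *arms*. Arms $0$ and $1$ lead to its children, and arm $2$ leads to its parent. We define a function $\phi_i(a,t)$ for each exit $i\in\{0,1,2\}$, where $a\in\mathbb R^3$ holds the arm coordinates and $t$ is the clock.

**The clock.** Let
$$I_j=[2j,2j+1]+6\mathbb Z,\qquad \bar I_j=(2j-1,2j+2)+6\mathbb Z .$$
The set $\bar I_j$ avoids the other two windows $I_i$.

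Fix smooth $6$-periodic functions $\lambda$ and $z$ as follows. The function $\lambda$ takes values in $[0,1]$, vanishes outside $I_0$, and equals $1$ on $[\frac13,\frac23]$. The function $z$ has constant derivative $-2-2\|\lambda'\|_\infty$ outside $[\frac13,\frac23]+6\mathbb Z$. Put
$$\lambda_i(t)=\lambda(t-2i),\quad z_i(t)=z(t-2i),\quad Z=\|z\|_\infty,\quad c_{ij}=z_i(2j)+2Z .$$
Two facts follow directly:

- If $\lambda_i(t)<1$ and $r\in[0,1]$, then $z_i'(t)-2\lambda_i'(t)r\le-2$.
- On $\bar I_j$, both indices $i\ne j$ have $\lambda_i=0$ and the same function $z_i-c_{ij}$.

**The profiles.** Let $\kappa_p$ be a smooth nonincreasing function that equals $1$ up to $p/100$ and $0$ from $(p+1)/100$ onward. Set $\ell_0=\ell_1=89$ and $\ell_2=19$. Define
$$\psi_{ij}(r)=\begin{cases}\int_0^r\kappa_{\ell_j}+c_{ij}(1-\kappa_2(r)),&i\ne j,\\[2pt] \int_0^r(2\kappa_5-\kappa_{\ell_j})-(Z+2)(1-\kappa_6(r)),&i=j,\end{cases}$$
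$$\tilde\phi_i(a,t)=\sum_j\psi_{ij}(a_j)\prod_{l\ne j}\kappa_2(a_l)+\big(z_i(t)-2\lambda_i(t)a_i\big)\kappa_6(a_i)\prod_{l\ne i}\kappa_2(a_l),$$
$$\phi_i(a,t)=\kappa_{24}(a_2)\big(\tilde\phi_i(a,t)-\psi_{i2}(1)\big).$$

**Lemma B.1.** *Let $a\ge0$ with $a_0+a_1+a_2\le1$.*

- *(J1) Both $\phi_i$ and $\nabla\phi_i$ vanish if $a_2\ge1/4$. The gradient also vanishes if $\max(a_0,a_1)\ge0.98$, or if $a=r\mathbf e_j$ with $r\ge(\ell_j+1)/100$. All derivatives involving $t$ vanish if $\max_ja_j\ge0.07$.*
- *(J2) We have $\phi_2\ge0$, and $\phi_b(\mathbf e_b,t)\le-2$ for $b\in\{0,1\}$.*
- *(J3) Where $\max_ja_j<0.02$, we have $\phi_i=a_0+a_1+a_2+z_i(t)-2\lambda_i(t)a_i+\mathrm{const}$.*
- *(J4) At $a=r\mathbf e_j$, the two functions with $i\ne j$ satisfy $\partial_{a_j}\phi_i\ge\kappa_{\ell_j}(r)$. Their full gradients are equal if $r\ge0.03$ or $t\in\bar I_j$.*
- *(J5) At $a=r\mathbf e_j$, we have $\partial_{a_j}\phi_j\le-\kappa_{\ell_j}(r)$ if $r\ge0.06$ or $\lambda_j(t)=1$. Otherwise $\partial_t\phi_j\le-2$. If $r\le0.05$ and $t\notin I_j$, then $\partial_{a_j}\phi_j=1$.*

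**Proof.** Write $r=a_j$, and let $a'$ be the sum of the other two coordinates. Where both of those are at most $0.02$, we have $\phi_i=\tilde\phi_i-\psi_{i2}(1)$. Up to additive constants, this gives
$$\phi_i=\int_0^r\kappa_{\ell_j}+\kappa_2(r)\big(a'+z_i-c_{ij}-2\lambda_ia_i\big)\qquad(i\ne j),$$
$$\phi_j=\int_0^r(2\kappa_5-\kappa_{\ell_j})+\kappa_2(r)a'+\kappa_6(r)\big(z_j+Z+2-2\lambda_jr\big).$$
Now use $z_i-c_{ij}\le0$, $z_j+Z+2-2\lambda_jr\ge0$, $\kappa_5\le\kappa_6$ and the two clock facts. Differentiating gives (J3)–(J5). These formulas and the cutoff factors give (J1).

For (J2), we have $\phi_b(\mathbf e_b,t)=\psi_{bb}(1)-\psi_{b2}(1)\le-2$. In $\tilde\phi_2$, the terms with $j=0,1$ are nonnegative. The remaining terms equal $\kappa_2(a_0)\kappa_2(a_1)$ times a quantity that is at least
$$\int_0^{a_2}(2\kappa_5-\kappa_{19})-(Z+2)\ \ge\ \psi_{22}(1).$$
Since $\psi_{22}(1)<0$, it follows that $\tilde\phi_2\ge\psi_{22}(1)$. ∎

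### B.2 An objective on the tree

Let $V$ be the tree of binary strings of length at most $n$, with root $o$. We identify each edge with its lower endpoint. For a probability distribution on $V$, let $y_v$ be the mass of the subtree at $v$. These vectors form the polytope
$$K=\{(y_v)_{v\ne o}:\ y_v\ge0,\ \ y_v\ge y_{v0}+y_{v1}\text{ for all }v\in V\},$$
where $y_o=1$ and the children of leaves have mass $0$. On $K$ we have $\|y\|^2\le\|y\|_1\le n$. Put
$$a_v(y)=(y_{v0},\,y_{v1},\,1-y_v),\qquad W(y)=\sum_v\sum_{i<j}a_{v,i}a_{v,j}.$$
Then $W\ge0$ on $K$, and $\|\nabla^2W\|\le4$.

We say that $y$ is *on an edge* if its distribution is concentrated on the two endpoints. In that case $W(y)=0$, and we measure position along the edge by mass. We say that $y$ is in the *$\rho$-hub* of $m$ if its distribution is concentrated on $m$ and its neighbours, with each neighbour having mass less than $\rho$.

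For $u\in V$, define the exit at $v$ by $i_u(v)=b$ if $vb$ is a prefix of $u$, and $i_u(v)=2$ if neither child is. With $\delta\le1$ and $\Lambda$ chosen below, let
$$h_u(y,s)=\sum_v\phi_{i_u(v)}(a_v(y),\delta s)+\delta\sqrt{1+s^2},\qquad \Phi_u=\Lambda W+h_u .$$

Let $\nu(y)=\#\{v:3/4<y_v<0.98\}$. By (J1), at most $1+\nu(y)$ terms of the sum have nonzero gradient, and at most one has nonzero derivatives involving $s$. Each coordinate $y_v$ occurs in two terms. Hence there is an absolute constant $C_0\ge1$, independent of $\delta$, such that on $K\times\mathbb R$,
$$|\phi_i|,\ |\partial_{y_v}h_u|,\ \|\nabla^2h_u\|,\ \|\nabla(h_{ub}-h_u)\|\le C_0,$$
$$|\partial_sh_u|\le C_0\delta,\qquad\|\nabla h_u\|\le C_0\sqrt{1+\nu}.$$
Since all but $|u|$ terms are copies of $\phi_2\ge0$,
$$\Phi_u(y,s)\ge-C_0|u|+\delta\sqrt{1+s^2}.\tag2$$

Fix
$$T=\frac{100C_0}\eta,\quad\Lambda=1000T,\quad M=10\Lambda,\quad\delta=\frac{\min\{\eta,\ \pi/2-\arctan\sqrt{C_0}\}}{4C_0},\quad R=\frac{30\sqrt n}\eta .$$
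From here on, $O(\cdot)$ may depend on $\eta$, and $n$ is sufficiently large.

Call $w=(w_y,w_s)$ *admissible* at $(y,s)$ if it is a feasible direction for $K\times\mathbb R$ and $w_y$ has at most one nonzero coordinate outside the support of the vector $y$. The *slope* of $\Phi_u$ is the supremum of $-\langle\nabla\Phi_u,w\rangle$ over admissible $w$ with $\|w\|\le1$.

**Lemma B.2.** *Let $\sigma$ be the slope of $\Phi_u$ at $(y,s)$.*

- *(a) For every $u'\in V$, we have $\|\nabla h_{u'}(y,s)\|\le C_0(2+200\sigma/\Lambda)$.*
- *(b) If $\sigma<\Lambda/200$, then $y$ is on an edge or in a $0.01$-hub.*
- *(c) If $u$ is a leaf and $\sigma<\delta/2$, then $\Phi_u(y,s)\le-n$.*

**Proof.** Let $m$ be the deepest vertex with $y_m>1/2$. For an edge $e$, let $r_e\le1/2$ be the mass on the side of $e$ away from $m$. Thus $r_e$ is either $y_e$ or $1-y_e$.

The derivative $\partial W/\partial r_e$ equals the sum of the other two arms at the near endpoint of $e$, minus the corresponding sum at the far endpoint. If $e$ is not incident to $m$, the first sum is at least $1/2$ and the second is at most $r_e$. Therefore
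$$\partial W/\partial r_e\ge1/2-r_e.\tag3$$
The bound improves to $1/2$ if every edge beyond $e$ has $r=0$.

*(a)* We may assume $\nu\ge2$. Let $\mathcal E$ consist of the edges not incident to $m$ with $0<r_e\le1/4$. Let $w$ decrease each such $r_e$ at rate $r_e$. This direction is admissible, because every edge with positive $r$ beyond an edge of $\mathcal E$ also belongs to $\mathcal E$.

By (3), $-\langle\nabla W,w\rangle\ge\|w\|_1/4\ge\|w\|^2$. The vertices counted by $\nu$ are prefixes of $m$, so at least $\nu-1$ edges of $\mathcal E$ have $r_e>0.02$. Hence $\|w\|\ge\sqrt{1+\nu}/100$, and
$$\sigma\ge(\Lambda/100-C_0)\sqrt{1+\nu}\ge\Lambda\sqrt{1+\nu}/200 .$$

*(b)* Suppose some edge not incident to $m$ has $r_e>0$. Decreasing a farthest such edge gives $\sigma\ge\Lambda/2-C_0$, a contradiction. So the distribution is concentrated on $m$ and its neighbours.

Suppose next that two arms at $m$ are positive and one is at least $0.01$. Decreasing the other gives $\sigma\ge\Lambda/100-C_0\ge\Lambda/200$, again a contradiction.

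*(c)* First suppose $y$ is in the $0.02$-hub of a vertex with exit $i$. By (J1), only that vertex's term has nonzero gradient, and (J3) describes it.

If $\lambda_i(\delta s)<1$, then $\partial_s\Phi_u\le-2\delta+\delta=-\delta$. If $\lambda_i(\delta s)=1$, decrease a positive arm other than $i$, or increase arm $i$ if there is none. This gives slope at least $1$. Both cases are impossible.

By (b), $y$ is therefore interior to an edge, at some distance $r$ from its upper endpoint. Only the two endpoint terms can have nonzero gradient. Unless this is the edge into $u$, exactly one endpoint has it as its exit. Apply (J5) at that endpoint, and (J4) and (J1) at the other. Either $\partial_s\Phi_u\le-\delta$, or moving away from that endpoint decreases $\Phi_u$ at rate at least
$$\kappa_{89}(r)+\kappa_{19}(1-r)\ge1 .$$

So $y$ lies on the edge into $u$, which is the exit of both its endpoints. If $r\le0.8$ or $r\ge0.9$, one endpoint term has zero gradient, and the preceding argument applies to the other. Thus $0.8<r<0.9$. Here $\partial_s\Phi_u=\delta s/\sqrt{1+s^2}$, which forces $|s|\le1$.

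By (J2), each of the first $n-1$ vertices on the path to $u$ contributes at most $-2$. Vertices off the path contribute zero. Hence $\Phi_u\le-2(n-1)+2C_0+2\le-n$. ∎

### B.3 Extension to Euclidean space

Put $P=n(2n+5000R^2)=O(n^2)$. Choose $\mu=\Theta(n^{-2})$ small enough that
$$\mu(2P+1)\le1,\qquad M\mu n\sqrt{P+1}\le\delta/4,\qquad M\mu n^2\le1 .$$
Let $A$ have unit columns $A_v\in\mathbb R^D$, for $v\ne o$, with pairwise inner products at most $\mu$ in absolute value. Normalized random sign vectors and Hoeffding's inequality give such a matrix with $D=O(n/\mu^2)=O(n^5)$. If $w$ has at most $2P+1$ nonzero entries, then $\|Aw\|\le\sqrt2\|w\|$.

For $x=(X,S)\in\mathbb R^D\times\mathbb R$, define
$$E_u(x)=\min_{(y,s)\in K\times\mathbb R}\Big\{\Phi_u(y,s)+\frac M2\big(\|X\|^2-2\langle X,Ay\rangle+\|y\|^2+(S-s)^2\big)\Big\}.$$
Since $\|\nabla^2\Phi_u\|\le M/2$, the expression in braces is $M/2$-strongly convex. Denote its minimizer by $\xi^u=(y^u,s^u)$. Then $E_u$ is continuously differentiable, and
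$$\nabla E_u(x)=M(X-Ay^u,\ S-s^u),\qquad M(S-s^u)=\partial_s\Phi_u(\xi^u).\tag4$$
Adding the optimality conditions for $u$ and $u'$ gives
$$\|\xi^u-\xi^{u'}\|\le\frac2M\,\|\nabla(h_u-h_{u'})(\xi^u)\|.\tag5$$
Also $\big|\|Ay\|^2-\|y\|^2\big|\le\mu n^2\le1/M$ on $K$, so
$$\Big|E_u(x)-\Phi_u(\xi^u)-\frac{\|\nabla E_u(x)\|^2}{2M}\Big|\le\frac12.\tag6$$

**Lemma B.3.** *On $\{\|X\|\le2R\}$, the vector $y^u$ has at most $P$ nonzero entries and $\nabla E_u$ is $9M$-Lipschitz. Moreover, every $w$ admissible at $\xi^u$ satisfies*
$$\langle\nabla E_u(x),(Aw_y,w_s)\rangle\le\langle\nabla\Phi_u(\xi^u),w\rangle+\tfrac\delta4\|w\|.\tag7$$

**Proof.** Call $v\ne o$ a *tip* if $y^u_v>0$ and $y^u_{v0}=y^u_{v1}=0$. Every nonzero coordinate is indexed by a prefix of a tip. At most $2n$ tips have a parent $v'$ with $y^u_{v'}>1/2$.

At any other tip, $\partial_{y_v}W\ge1/2$ and decreasing $y_v$ is feasible. Optimality then gives
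$$\langle X,A_v\rangle\ge(\Lambda/2-C_0)/M\ge1/25 .$$
Summing over any $p\le2P+1$ such tips yields $p/25\le2R\sqrt{2p}$, so $p\le5000R^2$. This proves the support bound.

Strong convexity and sparsity give
$$\tfrac M2\|\xi^u(x)-\xi^u(x')\|^2\le2M\|x-x'\|\,\|\xi^u(x)-\xi^u(x')\|.$$
Thus $\xi^u$ is $4$-Lipschitz, and (4) gives the bound $9M$.

Finally, (7) is the optimality condition in direction $w$, combined with
$$M\,|\langle y,w_y\rangle-\langle Ay,Aw_y\rangle|\le M\mu\|y\|_1\|w_y\|_1\le\tfrac\delta4\|w\|.\qquad∎$$

By (7), the slope of $\Phi_u$ at $\xi^u$ is at most $2\|\nabla E_u(x)\|+\delta/4$. Combining this with (4), (5) and Lemma B.2(a), we obtain, for $\|X\|\le2R$,
$$\|\nabla E_u(x)-\nabla E_{u'}(x)\|\le17C_0+0.032\,\eta\,\|\nabla E_u(x)\|.\tag8$$

**The outer region.** Put $\mathcal R_u=E_u-\frac M2\|X\|^2-\delta\sqrt{1+S^2}$. For $\|X\|\le2R$,
$$\|\nabla\mathcal R_u\|\le3M\sqrt n,\qquad|\mathcal R_u|\le5MR\sqrt n .$$
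The gradient bound follows from (4) and $\|Ay^u\|\le2\sqrt n$. The lower bound on $\mathcal R_u$ follows from (2) and $|\langle X,Ay^u\rangle|\le4R\sqrt n$. The choice $(y,s)=(0,S)$ gives $\mathcal R_u\le C_0$.

Let $H(X)=\frac M2\|X\|^2$ for $\|X\|\le2R$, and $H(X)=2MR(\|X\|-R)$ otherwise. Take a smooth $\vartheta$ with values in $[0,1]$ and $|\vartheta'|\le2$, equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty)$. Define
$$F_u(x)=H(X)+\delta\sqrt{1+S^2}+\vartheta(\|X\|/R)\,\mathcal R_u(x).$$

This function is coercive and equals $E_u$ when $\|X\|\le R$. By the product rule, its gradient is $O(M)$-Lipschitz and has norm $O(MR)$. When $\|X\|\ge R$, we have $F_u\ge0$, $\|\nabla H\|\ge MR$, and
$$\|\nabla F_u-(\nabla H,0)\|\le14M\sqrt n\le\tfrac\eta2\|\nabla H\|.\tag9$$
Together with (2) and (6), this gives
$$F_u\ge-C_0|u|-1\quad\text{everywhere}.\tag{10}$$
Since $F_u(0)\le C_0+1$, property (i) follows.

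For (ii), let $\omega$ be a leaf with $\|\nabla F_\omega(x)\|<\delta/8$. Then $\|X\|<R$ by (9), and the slope at $\xi^\omega$ is less than $\delta/2$. Lemma B.2(c) and (6) give $F_\omega(x)\le1-n$. The other gradients are bounded by (8).

### B.4 The public hints

Fix $x$, and let $\omega$ range over the leaves. If $\|X\|\ge R$, then (9) places all gradients within angle $\eta$ of one line. If $\|X\|<R$ and some $\|\nabla E_\omega(x)\|\ge T$, then (8) does the same. Either case gives (iii).

In the remaining case, every slope is less than $2T+1<\Lambda/200$. By Lemma B.2(b), each $y^\omega$ is on an edge or in a $0.01$-hub. By Lemma B.2(a) and (5),
$$\|\xi^\omega-\xi^{\omega'}\|\le12C_0/M<0.001 .$$
The times $t_\omega=\delta s^\omega$ are at least as close.

We use the following observation. Suppose the leaves split into two classes such that $\nabla h_{\omega'}(\xi^\omega)=\nabla h_\omega(\xi^\omega)$ whenever $\omega$ and $\omega'$ share a class. By (5) and (4), the gradients $\nabla E_\omega(x)$ then take at most two values. A plane contains both values, and a bisector of their lines is $\pi/4$-accurate for both.

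**Case 1: Every $y^\omega$ lies in a $0.02$-hub.** Distinct hubs are at distance at least $0.96$, so all the points lie in the hub of one vertex $m$. The sets $\bar I_j$ cover $\mathbb R$ with overlaps of length one, so some $\bar I_j$ contains every $t_\omega$. Classify the leaves by whether $i_\omega(m)=j$. By (J1), (J3) and the second clock fact, the observation applies.

Outside Case 1, some $y^\omega$ has a coordinate $y_e^\omega\in[0.02,0.98]$. That coordinate then lies in $(0.01,0.99)$ for every leaf, so all the points lie on the edge $e$. Two cases remain.

**Case 2: Every point is at distance at least $0.03$ from both endpoints.** Classify the leaves by whether their path uses $e$. This determines, at each endpoint, whether $e$ is the exit. By (J4), the observation applies.

**Case 3: Some point is within $0.03$ of an endpoint $m$.** All the points are then within $0.05$ of $m$, and only the term of $m$ has nonzero gradient. Let $e$ be arm $j$ of $m$. If every $t_\omega$ lies in $\bar I_j$, classify by whether $i_\omega(m)=j$ and apply (J4).

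Otherwise no $t_\omega$ lies in $I_j$. By (J4) and (J5), the derivative of $\Phi_\omega$ at $\xi^\omega$, along $e$ and away from $m$, lies in $[1,C_0]$ for every $\omega$. Let $\tau=(\pm A_e,0)$ be the corresponding unit vector. Both directions along $e$ are admissible, so (4) and (7) give
$$\nabla E_\omega(x)=g+c_\omega\tau+b_\omega\mathbf e_S,\qquad c_\omega\in[\tfrac12,2C_0],\quad|b_\omega|\le C_0\delta .$$
Here $g$ is independent of $\omega$ and orthogonal to both $\tau$ and $\mathbf e_S$.

The vectors $g+c\tau$ with $c\in[\frac12,2C_0]$ fill an acute angle whose tangent is
$$\frac{(2C_0-\frac12)\|g\|}{\|g\|^2+C_0}\le\sqrt{C_0}.$$
The term $b_\omega\mathbf e_S$ changes a direction by at most $2C_0\delta$. By the choice of $\delta$, the bisector of this angle is $\pi/4$-accurate for every gradient, and a plane containing $g$ and $\tau$ is $\eta$-accurate.

This proves (iii). The family is finite and its gradients are continuous, so the line and plane can be chosen measurably in $x$.

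### B.5 What a query reveals

Say that $x$ *reaches* a nonempty string $u$ if $y^u_u(x)>3/4$. Two facts control the information in a query.

First, suppose $u$ is a prefix of $\omega$ and $x$ does not reach $u$. The difference $\Phi_\omega-\Phi_u$ involves only vertices in the subtree at $u$. By (J1), it vanishes at $\xi^u$ together with its gradient. Hence $\xi^\omega=\xi^u$, and $F_\omega$ and $F_u$ have the same value and gradient at $x$.

Second, $x$ reaches at most one child of any vertex $u$. Indeed, (5) gives $\|\xi^{ub}-\xi^u\|\le2C_0/M<1/4$. Reaching $ub$ therefore implies $y^u_{ub}>1/2$, which cannot hold for both children.

Now simulate the oracle by revealing the bits of a uniform $\omega$ in order. For each query $x$, reveal new bits until the current prefix $u$ is a leaf or is not reached by $x$. Answer using $F_u$, which is correct by the first fact. The unrevealed bits remain uniform. By the second fact, each new bit ends this process with conditional probability at least $1/2$.

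Treat the output as one more query. The final prefix satisfies $\mathbb E|u|\le2(q+1)$. If $F_\omega(\bar x)\le-n/4$, then (10) gives $|u|\ge n/(5C_0)$. By Markov's inequality, this has probability at most $10C_0(q+1)/n$. This proves (iv) and completes the proof of Proposition 4.2. ∎

## Appendix C: Proof of Theorem 4.1

**Step 1: The logarithmic regime.** Theorem 3.1 gives the upper bound. For the lower bound, we use Chewi et al. (2023, Theorem 5 and Lemma 1). They prove that a randomized algorithm needs $\Omega(\log(1/\varepsilon))$ value-and-derivative queries to find $|f'|<\varepsilon$ with probability $1/2$. Their statement concerns $1$-smooth functions on $\mathbb R$ with gap at most $1$, and $\varepsilon<1/8$. Apply it with $\varepsilon=2/\sqrt N$ and the exact hint $\mathcal S=\mathbb R$.

**Step 2: Rescaling.** Suppose a family has $C'$-Lipschitz gradients, gradient norms at most $C'\sqrt n$, and gaps at most $C'n$. For a target accuracy $\gamma$, set
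$$n=\Big\lfloor\frac{\gamma^2N}{C'^2}\Big\rfloor,\qquad f(x)=\frac{C'\epsilon^2}{\gamma^2L}\,F\Big(\frac{\gamma L}{C'\epsilon}\,x\Big).$$
Then $f$ is $L$-smooth and $\sqrt{L\Delta}$-Lipschitz, with gap at most $\Delta$. Its $\epsilon$-stationary points correspond to $\gamma$-stationary points of $F$, and angles are preserved. To increase $k$, add coordinates on which $f$ does not depend and include them in the hint.

Apply this to Proposition 4.2 with $\gamma=1/C$. Properties (ii) and (iv) give a lower bound of $\Omega(n)=\Omega(N)$. Taking $\eta=\min\{\theta,\pi/4\}$ proves part 3.

From now on, let $C$ be the absolute constant for $\eta=\pi/4$. The same argument proves part 2 whenever $\cos\theta\ge1/(2C^2)$.

**Step 3: Angles near $\pi/2$.** Otherwise put $\Gamma=1/(2C\cos\theta)>C$, and assume $n\ge24\Gamma^2$. For a unit vector $\beta\in\mathbb R^n$, define
$$G_\beta(\zeta)=\Gamma\sqrt{\Gamma^2+\|\zeta-\Gamma\beta\|^2},\qquad\tilde F_{\omega,\beta}(x,\zeta)=\Psi\big(F_\omega(x)+G_\beta(\zeta)\big).$$
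Here $\Psi'$ equals $0$ below $-n/2$, equals $1$ above $-n/4$, and is linear in between.

The function $G_\beta$ is positive, $1$-smooth and $\Gamma$-Lipschitz. Since $\Psi'$ is $4/n$-Lipschitz, the family $\tilde F$ satisfies the hypotheses of Step 2 with an absolute constant $C'$. Its members attain their minima.

*The public field.* Call $x$ *quiet* if $\|\nabla F_\omega(x)\|\le1/C$ for some $\omega$.

If $x$ is quiet and $\|\zeta\|>4\Gamma$, use the line through $(0,\zeta)$. The component of $\nabla G_\beta$ along $\zeta$ is at least $0.9\Gamma$. By (ii), the norm of $(\nabla F_\omega,\nabla G_\beta)$ is at most $\sqrt2\,\Gamma$. The cosine of the hint angle is therefore greater than $1/2$, unless $\nabla\tilde F=0$.

At all other points, use the line from (iii) in the $x$ coordinates. If $\|\nabla F_\omega(x)\|>1/C$, the cosine is at least
$$\frac1{\sqrt2\sqrt{1+C^2\Gamma^2}}\ge\frac1{2C\Gamma}=\cos\theta .$$
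If instead $\|\nabla F_\omega(x)\|\le1/C$, then $x$ is quiet, so $\|\zeta\|\le4\Gamma$. By (ii),
$$F_\omega(x)+G_\beta(\zeta)\le1-n+6\Gamma^2\le-n/2 .$$
Hence $\nabla\tilde F=0$, and every hint is accurate.

*Hardness.* Draw $\omega$ and $\beta$ independently and uniformly. Suppose $\|\nabla\tilde F\|\le\Gamma/3$ at the output. If $\Psi'<1$ there, then $F_\omega(x)\le-n/4$. Even for an algorithm that is given $\beta$, this has probability at most $C(q+1)/n$ by (iv).

If $\Psi'=1$, then $\|\nabla G_\beta(\zeta)\|\le\Gamma/3$, so $\|\zeta-\Gamma\beta\|\le\Gamma/2$. To bound this event, give the algorithm $\omega$. Each evaluation can then be computed from the single linear measurement $\langle\zeta,\beta\rangle$. Count the output as one more measurement.

After orthonormalizing the measurement directions, rotation invariance shows that the answers are distributed as the first $q+1$ coordinates of $\beta$. The projection of $\beta$ onto their span thus has expected squared norm at most $(q+1)/n$. The event $\|\zeta-\Gamma\beta\|\le\Gamma/2$ requires this squared norm to be at least $3/4$. Its probability is at most $4(q+1)/(3n)$.

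Success with probability $1/2$ therefore requires $q=\Omega(n)$. Apply Step 2 with $\gamma=\Gamma/3$. This gives $n=\Theta(\Gamma^2N)=\Theta(N/\cos^2\theta)$, and the assumption $n\ge24\Gamma^2$ holds once $N$ exceeds an absolute constant. Part 2 follows. ∎
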